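\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cP}{\mathcal{P}}

\title{The 2D Eigenvalue Problem without Symmetry and in $d$ Dimensions:
All Solutions in a Box, up to Backward Error, in Nearly $n^{\max\{d,\omega\}}$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 2D eigenvalue problem asks for the critical points of the eigencurves of a Hermitian matrix pair. We study its non-Hermitian and multiparameter form, in which the pair is replaced by an arbitrary $n\times n$ matrix polynomial of fixed degree in a fixed number $d\ge2$ of complex variables, with coefficients of norm at most one. Let $\omega$ be the exponent of matrix multiplication. For every $\theta>\max\{d,\omega\}$ we give a randomized algorithm that uses $n^\theta\,\mathrm{polylog}(nR/\epsilon)$ bit operations. With probability $1-\epsilon$, it lists to accuracy $\epsilon$ all solutions in a box of radius $R$ of one problem within distance $\epsilon$ of the given one, and every listed point has backward error at most $\epsilon$. The same holds for Hermitian polynomials in real variables. For $d=2$, the operator determinant method takes $O(n^6)$ flops. For $d\ge3$, the new bound is nearly linear in the worst-case number of solutions. The main tool is a cutting theorem for the null vectors of a matrix polynomial.
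\end{abstract}

\section{Introduction}\label{sec:intro}
Let $M(z)=\sum_{|\alpha|\le r}z^\alpha A_\alpha$ be a polynomial in $z=(z_1,\dots,z_d)$, $d\ge2$, with coefficients $A_\alpha\in\C^{n\times n}$, and write $M_j=\partial M/\partial z_j$. The $d$D eigenvalue problem ($d$DEVP) asks for $z\in\C^d$ and $x,y\in\C^n$ with
\begin{subequations}\label{eq:evp}
\begin{align}
M(z)x=0,\qquad y^HM(z)&=0,\label{eq:evpa}\\
y^HM_j(z)x&=0\quad(j=1,\dots,d-1),\label{eq:evpb}\\
x^Hx=y^Hy&=1.
\end{align}
\end{subequations}
We call $z$ a \emph{$d$D-eigenvalue}. At smooth points of the hypersurface $\det M(z)=0$, these equations describe the critical points of $z_d$. In the \emph{Hermitian} $d$DEVP the coefficients are Hermitian, $z$ is real and $y=x$.

The Hermitian problem for $M(\mu,\lambda)=A-\mu C-\lambda I$ is the 2DEVP of Su, Lu and Bai \cite{I}. For a general pencil with $d=2$, the solutions are the 2D points of Plestenjak \cite{Ples}, generically $n(n-1)$ in number. They include the double eigenvalues of $A+\mu B$ \cite{JKM}. A quadratic $M$ gives the zero-group-velocity points of a waveguide \cite{PKG}. The Hermitian problem with $d=3$ contains the critical points of the singular values of $A-\zeta I$, $\zeta\in\C$, which govern the merging of components of pseudospectra \cite{AB}.

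Lu, Su and Bai introduced a 2D Rayleigh quotient iteration (2DRQI) \cite{II} and proved its local quadratic convergence at nonsingular 2D-eigentriplets \cite{III}. It needs a good starting point and finds one solution, at $O(n^3)$ flops per step for dense matrices. The methods of \cite{JKM,Ples} find all solutions for $d=2$ from eigenvalue problems of order proportional to $n^2$, which takes $O(n^6)$ flops. Subspace and contour methods \cite{PKG,GT} target the solutions near a point or in a region. Homotopy methods for the related multiparameter eigenvalue problems \cite{RDYL} need dense linear solves for each solution.

In this paper we show that the work for different solutions can be shared almost entirely. Fix $d$, $r$ and $\theta>\max\{d,\omega\}$, and let $\|A_\alpha\|\le1$. Theorem~\ref{thm:main} gives a randomized algorithm that computes all $d$D-eigenvalues in a box of radius $R$, for one polynomial within distance $\epsilon$ of $M$, in
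\[
n^\theta\,\mathrm{polylog}(nR/\epsilon)\quad\text{bit operations.}
\]
It assumes no symmetry, gap or genericity. Nonsingular solutions of the given problem are found at a cost polylogarithmic in their condition numbers (Corollary~\ref{cor:forward}).

For $d=2$, all complex solutions of a non-Hermitian problem therefore cost no more than one dense 2DRQI step, up to logarithmic factors. For $d\ge3$ the exponent can be taken arbitrarily close to $d$, and there can be $\lfloor n/d\rfloor^d$ isolated solutions. To see this, take $M=A-\sum_{j<d}z_jC_j-z_dI$ with generic real diagonal matrices whose slope vectors $((C_j)_{ii})_{j<d}$ cluster evenly at the vertices of a simplex around $0\in\R^{d-1}$. Every choice of one index $i$ from each cluster gives a solution of the Hermitian problem.

Like the 2DRQI, the algorithm replaces $M$ by projections on small subspaces. The new ingredient is Theorem~\ref{thm:cut}. Suppose that $M(z)$ never has more than a bounded number of small singular values. Then, up to logarithmic factors, its null vectors can be covered to high accuracy by $s^d$ subspaces of dimension $1+n/s$. For diagonal pencils this corresponds to cuttings of hyperplane arrangements \cite{Chaz}. The proof combines the counting idea of polynomial partitioning \cite{GK,Guth} with Forster's radial isotropic position \cite{For}. The subspaces come from weighted sums of resolvents, as in contour methods \cite{Beyn,GT}. Perturbing at random before dividing and conquering follows \cite{BGKS}.

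Section~\ref{sec:prelim} fixes the notation and recalls the known results that we use. Section~\ref{sec:cells} constructs cells in the parameter space. Section~\ref{sec:cut} proves the cutting theorem and applies it recursively. Section~\ref{sec:all} treats the $d$DEVP, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and backward error}
The numbers $d\ge2$, $r\ge1$ and $\theta>\max\{d,\omega\}$ are fixed. The letter $c$ denotes positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend only on $d$, $r$, $\theta$ and the fixed integer $\kappa$ of Section~\ref{sec:cut}.

Let $\F=\R$ in the Hermitian case and $\F=\C$ otherwise, and let $p\le 2d$ be the real dimension of $\F^d$. The box $\B_R\subset\F^d$ consists of the points whose $p$ real coordinates lie in $[-R,R]$, and $\B=\B_1$. The complex polynomials in $z$ of degree at most $k$ form a space $\cP_k$ of dimension $D_k=\binom{k+d}{d}$. We have
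\begin{equation}\label{eq:dims}
D_{jk}\le j^dD_k,\qquad D_k-D_{k-r}\le rdD_k/k .
\end{equation}
An \emph{isometry} is a matrix $V$ with orthonormal columns. Its \emph{width} is the number of columns, and $\dist(x,V)$ is the distance from $x$ to its range.

The coefficients of $1,z_1,\dots,z_{d-1}$ are called \emph{free}. An \emph{$\epsilon$-perturbation} of $M$ changes only the free coefficients, each by a matrix of norm at most $\epsilon$, which must be Hermitian in the Hermitian case. For the 2DEVP it changes only $A$ and $C$. Let $\Lambda_\epsilon(M)$ be the set of $z\in\B$ that are $d$D-eigenvalues of some $\epsilon$-perturbation of $M$. The next lemma is an analogue of \cite[Thm.~4.2]{II}.

\begin{lemma}\label{lem:res}
If $z\in\B$ and unit vectors $x,y$ (equal in the Hermitian case) satisfy \eqref{eq:evpa} and \eqref{eq:evpb} with residuals of norm at most $\rho$, then $z\in\Lambda_{c\rho}(M)$.
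\end{lemma}
\begin{proof}
For $j<d$, subtract $(y^HM_j(z)x)yx^H$ from the coefficient of $z_j$. This gives \eqref{eq:evpb} and changes $M(z)$ by $O(\rho)$. Then change the constant coefficient so that $M(z)$ becomes $(I-yy^H)M(z)(I-xx^H)$. This change is also $O(\rho)$.
\end{proof}

\subsection{Nonsingular $d$D-eigenvalues}
\begin{definition}
Let $(z_*,x,y)$ solve \eqref{eq:evp}. With all matrices evaluated at $z_*$, put
\[
H=\big[\,y^H(M_iM^\dagger M_j+M_jM^\dagger M_i-\partial_i\partial_jM)x\,\big]_{i,j<d}.
\]
We call $z_*$ \emph{nonsingular} if $M$ has rank $n-1$, $y^HM_dx\neq0$ and $H$ is invertible. Its \emph{condition number} is $\max\{2,\|M^\dagger\|,|y^HM_dx|^{-1},\|H^{-1}\|\}$.
\end{definition}

For the 2DEVP, $H=-\lambda''(\mu_*)$, so these are the nonsingular simple 2D-eigenvalues of \cite[Lem.~2.1, Thm.~2.2]{III}.

\begin{lemma}\label{lem:persist}
Let $\|A_\alpha\|\le1$ and $R\ge1$, and let $z_*\in\B_R$ be nonsingular with condition number at most $\chi$. If $\epsilon\le(\chi R)^{-c}$, then every $\epsilon$-perturbation $\widetilde M$ of $M$ has a $d$D-eigenvalue within $(\chi R)^c\epsilon$ of $z_*$.
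\end{lemma}
\begin{proof}
Write
\[
\begin{bmatrix}\widetilde M(z)&y\\x^H&0\end{bmatrix}^{-1}
=\begin{bmatrix}P(z)&x(z)\\y(z)^H&g(z)\end{bmatrix}.
\]
For $\widetilde M=M$ and $z=z_*$, the blocks are $M^\dagger,x,y^H,0$. So $g$ is holomorphic and bounded by $2\chi$ when $z$ and the coefficients vary by at most $(\chi R)^{-c}$. By Cauchy's estimates, its derivatives of order at most three are bounded by $(\chi R)^c$ on half of that neighborhood.

We have $\partial_jg=-y(z)^H\widetilde M_j(z)x(z)$, and $x(z),y(z)$ are null vectors where $g=0$. Hence the zeros of $\Phi=(\partial_1g,\dots,\partial_{d-1}g,g)$ are $d$D-eigenvalues. For $\widetilde M=M$, the Jacobian of $\Phi$ at $z_*$ is block triangular with diagonal blocks $H$ and $-y^HM_dx$, so its inverse has norm at most $(\chi R)^c$. The Newton--Kantorovich theorem now gives the claim. In the Hermitian case, $g(z)$ is real and $y(z)=x(z)$ for real $z$, so the Newton iterates stay real.
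\end{proof}

\subsection{Model of computation and known results}
We count bit operations. The algorithm may draw random bits and read leading bits of the input entries. We use three known results.

\begin{itemize}
\item[(K1)] Let $H$ be Hermitian of order $m$, with $m,\|H\|\le2^b$. In $m^\theta b^{O(1)}$ bit operations, and with failure probability at most $2^{-b}$, one can compute a real diagonal $D$ and a $2^{-b}$-approximation of a unitary $U$ with $\|H-UDU^H\|\le2^{-b}$ \cite[Thm.~4.2]{Shah}; see also \cite{BGKS}. Matrix products can be computed to the same accuracy within the same bound \cite{DDHK}.

\item[(K2)] For a fixed number of real variables, cylindrical algebraic decomposition runs in polynomial time. It eliminates quantifiers and finds a point in each connected component of a semialgebraic set. Eliminating a fixed number of variables produces polynomials whose number and degrees are polynomial in those of the given ones, whatever the coefficients and the number of remaining variables. The projection of the given set is a union of connected components of their sign sets \cite{Col}, \cite[Chs.~5, 11]{BPR}.

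\item[(K3)] Let $Z\subset\R^N$ be the zero set of a nonzero polynomial of degree at most $\Delta$. A uniformly random point of a ball of radius $\sigma$ lies within distance $t$ of $Z$ with probability $O(N\Delta t/\sigma)$ \cite[Thm.~1.1]{BL}.
\end{itemize}

When we speak of computed eigenvectors, we mean columns of the exact unitary matrix $U$ in (K1). The algorithm stores approximations of them.

\section{Cells in the parameter space}\label{sec:cells}
The constructions in this section do not involve $M$. Let $s$ and $L$ be integers with $64\le D_s\le2^L$. From here until Theorem~\ref{thm:cover}, a quantity is called \emph{polynomial} if it is bounded by a fixed power of $sL$, unless other variables are named.

\subsection{Test measures}
The first lemma replaces volume by a finitely supported measure. It is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:test}
Let $\Omega\subset\B$ be a semialgebraic set given by rational polynomials, with $\vol\Omega\ge2^{-b}$, and let $B$ be a positive integer. In time polynomial in $b$, $B$ and the length of the description of $\Omega$, one can compute a finitely supported probability measure $\nu$ on $\Omega$ such that
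\[
\vol(Z\cap\Omega)\ge2^{-p-1}\big(\nu(Z)-1/B\big)\vol\Omega
\]
for every set $Z$ defined by a quantifier-free formula in at most $B$ real polynomials of degree at most $B$. The number of atoms is polynomial in $b$, $B$, and the number and degrees of the polynomials that describe $\Omega$.
\end{lemma}

\subsection{Balanced kernels}
Let $v(z)\in\C^{D_s}$ be the vector of monomials of degree at most $s$. For a positive definite matrix $G$, put
\[
K(z,a)=v(a)^HG^{-1}v(z),\qquad K(z)=K(z,z),\qquad
\psi(z,a)=\frac{|K(z,a)|^2}{K(z)K(a)} .
\]
Thus $\psi(z,a)$ is the squared cosine of the angle between the lines spanned by $G^{-1/2}v(z)$ and $G^{-1/2}v(a)$.

A \emph{lattice} is a set $\{z_0+h\alpha:\alpha\in\mathbb{Z}_{\ge0}^d,\ |\alpha|\le s\}\subset\B$, where $z_0$ and $h\in(0,1]$ are dyadic with $O(L)$ bits. The Newton basis shows that its Vandermonde determinant has modulus
\begin{equation}\label{eq:vand}
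\prod_{|\alpha|\le s}h^{|\alpha|}\alpha!\ \ge\ h^{sD_s}.
\end{equation}
A \emph{lattice measure} is a convex combination of the uniform measures on polynomially many lattices, with rational weights of polynomial length. The next lemma is a weak, constructive form of Forster's theorem \cite{For}.

\begin{lemma}\label{lem:forster}
For a lattice measure $\nu$, one can compute in polynomial time a matrix $G$ such that
\begin{equation}\label{eq:bal}
\nu\{z:\psi(z,a)\ge1/4\}\le16/D_s\qquad\text{for every atom $a$ of $\nu$.}
\end{equation}
The bit length of $G$ has a polynomial bound that does not depend on $\nu$.
\end{lemma}
\begin{proof}
Start with $G=I$. While some atom $a$ violates \eqref{eq:bal}, add $\tau v(a)v(a)^H$ to $G$, where $\tau$ is the power of two with $t=\tau K(a)\in[1,2)$. This multiplies $\det G$ by $1+t<3$. By the Sherman--Morrison formula, it multiplies $K(z)$ by
\[
1-\frac{t}{1+t}\,\psi(z,a)\in\Big[\frac13,\ 1-\frac{\psi(z,a)}2\Big].
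\]
Hence
\[
\Psi=\int\log K\,d\nu+\frac1{D_s}\log\det G
\]
decreases by at least $(2-\log3)/D_s$. Initially $\Psi=O(s+L)$. For the points $z^{(1)},\dots,z^{(D_s)}$ of a lattice, Hadamard's inequality gives
\[
\big|\det[v(z^{(1)}),\dots,v(z^{(D_s)})]\big|^2\le\det G\prod_iK(z^{(i)}).
\]
With \eqref{eq:vand}, this shows that $\Psi\ge-csL$ at all times. So there are $O(sLD_s)$ updates. Since $K\ge1$ initially and each update divides $K$ by at most $3$, every $\tau$ has polynomial length.
\end{proof}

\subsection{Separated cells}
We now find many cells of comparable mass, together with polynomials that tell them apart.

\begin{lemma}\label{lem:cells}
Let $\nu$ be a lattice measure, $q=\lfloor D_s/32\rfloor$ and $k=4Ls$. In polynomial time one can compute disjoint closed sets $Z_1,\dots,Z_q\subset\B$, polynomials $f_1,\dots,f_q\in\cP_k$, and a positive polynomial $w$ in the real coordinates of $z$, with the following properties.
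\begin{itemize}
\item[(i)] Each $Z_i$ is defined in $\B$ by one inequality of degree at most $2s$, and $\nu(Z_i)\ge c/(q\log^ds)$.
\item[(ii)] The vector $F=(f_1,\dots,f_q)^T/\sqrt w$ satisfies $\|F\|\le1$ on $\B$. On $Z_i$ it satisfies $|F_i|\ge1/2$ and $\|F-F_ie_i\|\le2^{-L}$.
\item[(iii)] On $\B$ we have $2^{-b}\le w\le2^b$ and $\|\nabla w\|\le2^b$ for a polynomial $b$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $G$ from Lemma~\ref{lem:forster}. Choose $j=O(\log s)$ with $(19/20)^{j/2}D_{js}<1$. We claim that a set of points with pairwise $\psi<19/20$ has at most $D_{js}$ elements. This is the usual tensor power argument, see \cite{Alon}. Given $D_{js}+1$ such points, the matrix with entries
\[
\Big(K(a,a')\big/\sqrt{K(a)K(a')}\Big)^j
\]
would be strictly diagonally dominant. But its rank is at most $D_{js}$, since $K(\cdot,a')^j\in\cP_{js}$.

We choose atoms $a_1,\dots,a_q$ one at a time, and put $Z_i=\{z\in\B:\psi(z,a_i)\ge19/20\}$. At step $i$, let $Y$ be the set of atoms $a$ with $\psi(a,a_l)<1/4$ for all $l<i$. By \eqref{eq:bal}, $\nu(Y)\ge1/2$. Take a maximal subset of $Y$ with pairwise $\psi<19/20$. The sets $\{\psi(\cdot,a)\ge19/20\}$ around its elements cover $Y$, so one of them has mass at least $1/(2D_{js})$. Let $a_i$ be its center. Then (i) follows from \eqref{eq:dims}.

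The angle between two different centers exceeds $60^\circ$, and $\arccos\sqrt{19/20}<15^\circ$. By the triangle inequality for angles, $\psi(z,a_l)\le1/2$ for $z\in Z_i$ and $l\ne i$. In particular the cells are disjoint. Put
\[
f_i=K(\cdot,a_i)^{4L}/K(a_i)^{2L},\qquad w=\sum_i|f_i|^2+(K/2)^{4L}.
\]
Then $|f_i|^2=(\psi(\cdot,a_i)K)^{4L}$. On $Z_i$, for $l\neq i$,
\[
|f_l|^2\le(K/2)^{4L}\le(10/19)^{4L}|f_i|^2\le2^{-3L}|f_i|^2 .
\]
Since $q\le2^L$, this gives (ii). Part (iii) follows from the bounds on $G$ and $K$ in the preceding proof.
\end{proof}

\section{Cutting a matrix polynomial}\label{sec:cut}
In this section $M$ may be rectangular, and $\F$ may be either field.

\begin{definition}
Let $\kappa\ge1$ be a fixed integer and $0<\delta\le1$. A matrix polynomial $M$ of degree at most $r$ is \emph{$(\kappa,\delta)$-regular} if, for every $z\in\B$, at most $\kappa$ eigenvalues of $M(z)^HM(z)$ are smaller than $\delta^2$.
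\end{definition}

\subsection{The cutting theorem}
\begin{theorem}\label{thm:cut}
Let $M$ be a $(\kappa,\delta)$-regular $m'\times m$ polynomial with coefficients of norm at most $3$, where $m>\kappa$ and $m'\le\binom{d+r}{d}m$. Let $D_s\ge64$, $2^L\ge\max\{D_s,m,1/\delta\}$ and $k=4Ls\ge r$. Provided that the calls to \textup{(K1)} succeed, one can compute in $m^\theta(sL)^{O(1)}$ bit operations at most $cs^dL^{d+1}$ isometries $W$, each of width at most $cL^d(1+m/s)$, with the following property. For every $z\in\B$, one of them satisfies
\begin{equation}\label{eq:cut}
\dist(x,W)\le cD_k\delta^{-1}\big(\|M(z)x\|+2^{-L}\big)\qquad\text{for all }\|x\|\le1 .
\end{equation}
\end{theorem}

The proof uses two lemmas. The first selects interpolation nodes by the exchange argument for barycentric spanners \cite{AK}.

\begin{lemma}\label{lem:nodes}
Let $w$ be as in Lemma~\ref{lem:cells}. In polynomial time one can compute a set $S\subset\B$ of $D_k$ points for which there are functions $\ell_\zeta$, $\zeta\in S$, with $|\ell_\zeta|\le2$ on $\B$ and
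\begin{equation}\label{eq:interp}
\frac{f(z)}{\sqrt{w(z)}}=\sum_{\zeta\in S}\ell_\zeta(z)\frac{f(\zeta)}{\sqrt{w(\zeta)}}\qquad(f\in\cP_k,\ z\in\B).
\end{equation}
\end{lemma}
\begin{proof}
Let $\mathcal V(S)$ be the modulus of the Vandermonde determinant of $S$ for $\cP_k$, divided by $\prod_\zeta\sqrt{w(\zeta)}$. Start from a lattice of degree $k$. As long as $\mathcal V(S)\ne0$, \eqref{eq:interp} defines the $\ell_\zeta$. By Cramer's rule, replacing $\zeta$ by $z$ multiplies $\mathcal V(S)$ by $|\ell_\zeta(z)|$.

Use (K2) to look for $z\in\B$ and $\zeta\in S$ with $|\ell_\zeta(z)|>2$. If they exist, replace $\zeta$ by a point of a fixed dyadic grid nearest to $z$. By \eqref{eq:vand} and Lemma~\ref{lem:cells}(iii), $\mathcal V(S)$ starts above $2^{-b'}$ and never exceeds $2^{b'}$, for a polynomial $b'$. While $\mathcal V(S)\ge2^{-b'}$, all $\ell_\zeta$ have Lipschitz constants at most $2^{b''}$, for a polynomial $b''$. A grid with polynomially many bits therefore ensures that every exchange multiplies $\mathcal V(S)$ by at least $3/2$. There are $O(b')$ exchanges.
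\end{proof}

The second lemma bounds the total dimension needed by all the cells. It corresponds to the fact that a hyperplane meets few cells of a polynomial partition.

\begin{lemma}\label{lem:sub}
Let $M$ be as in Theorem~\ref{thm:cut}, let $Z_1,\dots,Z_q$ be as in Lemma~\ref{lem:cells}, and put
\[
N=\kappa D_k+m'(D_k-D_{k-r}).
\]
In $m^\theta(sL)^{O(1)}$ bit operations one can compute isometries $W_1,\dots,W_q$ of total width at most $3N$, such that $W_i$ satisfies \eqref{eq:cut} for every $z\in Z_i$.
\end{lemma}
\begin{proof}
Take $S$ from Lemma~\ref{lem:nodes}. All eigendecompositions below are computed with error at most $2^{-4L}$.

For $\zeta\in S$, decompose $M(\zeta)^HM(\zeta)$. Let $Y_\zeta$ hold the eigenvectors for the $\kappa$ smallest eigenvalues. Let $U$ and $D$ hold the other eigenvectors and eigenvalues, so that $D\succeq\frac12\delta^2I$. Then $X_\zeta=UD^{-1}U^HM(\zeta)^H$ satisfies
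\begin{equation}\label{eq:pinv}
\|X_\zeta\|\le c/\delta,\qquad \|I-X_\zeta M(\zeta)-Y_\zeta Y_\zeta^H\|\le c2^{-L}.
\end{equation}
Since $S$ is an interpolation set for $\cP_k$, the space
\[
\mathcal A=\Big\{b\in\C^S:\ \sum_\zeta b_\zeta f(\zeta)/\sqrt{w(\zeta)}=0\ \text{ for all }f\in\cP_{k-r}\Big\}
\]
has dimension $D_k-D_{k-r}$. Let $o^{(1)},o^{(2)},\dots$ be an orthonormal basis of it, which can be approximated in polynomial time. Let $T$ be the $qm\times N$ matrix with block columns
\[
\sum_{\zeta\in S}o^{(t)}_\zeta F(\zeta)\otimes X_\zeta\quad(1\le t\le\dim\mathcal A),
\qquad F(\zeta)\otimes Y_\zeta\quad(\zeta\in S).
\]

Fix $z\in\B$ and $\|x\|\le1$, and put $E=D_k\delta^{-1}(\|M(z)x\|+2^{-L})$. By \eqref{eq:interp},
\[
F(z)\otimes x=\sum_\zeta\ell_\zeta(z)F(\zeta)\otimes x .
\]
Insert \eqref{eq:pinv} and $M(\zeta)=M(z)+\sum_\alpha(\zeta^\alpha-z^\alpha)A_\alpha$. This gives
\begin{equation}\label{eq:key}
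F(z)\otimes x=\sum_\alpha\sum_\zeta b^\alpha_\zeta\,F(\zeta)\otimes X_\zeta A_\alpha x
+\sum_\zeta\ell_\zeta(z)F(\zeta)\otimes Y_\zeta Y_\zeta^Hx+O(E),
\end{equation}
where $b^\alpha_\zeta=\ell_\zeta(z)(\zeta^\alpha-z^\alpha)$. For $f\in\cP_{k-r}$, the polynomial $\zeta\mapsto(\zeta^\alpha-z^\alpha)f(\zeta)$ lies in $\cP_k$ and vanishes at $z$. So \eqref{eq:interp} shows that $b^\alpha\in\mathcal A$. Expanding each $b^\alpha$ in the basis $o^{(t)}$ turns \eqref{eq:key} into
\[
F(z)\otimes x=Tu+O(E),\qquad\|u\|\le c\sqrt{D_k}.
\]

Let $\Pi$ project on the computed eigenvectors of $TT^H$ for the $\min\{N,qm\}$ largest eigenvalues. Since $T$ has rank at most $N$, we have $\|(I-\Pi)T\|\le c2^{-L}$. If $z\in Z_i$, Lemma~\ref{lem:cells}(ii) now gives
\[
x^H(I-\Pi_{ii})x=\|(I-\Pi)(e_i\otimes x)\|^2\le cE^2,
\]
where $\Pi_{ii}$ is the $i$th diagonal $m\times m$ block of $\Pi$. Let $W_i$ hold the computed eigenvectors of $\Pi_{ii}$ with eigenvalue at least $1/2$. As $0\preceq\Pi_{ii}\preceq I$, it follows that $\dist(x,W_i)\le cE$ and that $W_i$ has width at most $3\tr\Pi_{ii}$. Finally, $\sum_i\tr\Pi_{ii}=\tr\Pi\le N$.

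The construction uses polynomially many products and eigendecompositions, of order $m$ times a polynomial, at polynomial precision.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:cut}.}
We accept cells in rounds, and stop when every point of $\B$ is within $2^{1-L}$ of an accepted cell. This is tested by (K2). Until then, the set $\Omega$ of points of $\B$ at distance more than $2^{-L}$ from all accepted cells has volume at least $c2^{-pL}$.

In each round, apply Lemma~\ref{lem:test} to $\Omega$, with $B$ chosen below, to get a measure $\nu$. Replace each atom by the uniform measure on a lattice within distance $2^{-L}$ of it. Apply Lemmas~\ref{lem:cells} and~\ref{lem:sub} to the resulting lattice measure. Accept $Z_i$, and output $W_i$, if the width of $W_i$ is at most $6N/q$. At least half of the cells are accepted. By \eqref{eq:dims},
\[
6N/q\le cL^d(1+m/s).
\]

Let $Z$ be the closed $2^{-L}$-neighborhood of the cells accepted in this round. An atom of $\nu$ lies in $Z$ if some point of its lattice lies in one of these cells. So Lemma~\ref{lem:cells}(i) gives $\nu(Z)\ge c/\log^ds$. By (K2), $Z$ is described by polynomially many polynomials of polynomial degree, whatever the cells are. We can therefore fix a polynomial $B$ in advance such that Lemma~\ref{lem:test} applies to $Z$ and $1/B\le\nu(Z)/2$. The round then removes a fraction at least $c/\log^ds$ of the volume of $\Omega$. Hence there are $O(L\log^ds)$ rounds and at most $cs^dL^{d+1}$ accepted cells.

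At the end, every $z\in\B$ is within $2^{1-L}$ of a point $z'$ of an accepted cell. Since $\|M(z')-M(z)\|\le c2^{-L}$, Lemma~\ref{lem:sub} gives \eqref{eq:cut}. The lattices have $O(L)$ bits in every round. So the bit lengths of the cells do not grow from round to round, and the cost is as stated. \hfill$\Box$

\subsection{Recursive cutting}
Repeated cutting reduces $M$ to projections of polylogarithmic size.

\begin{theorem}\label{thm:cover}
Let $M$ be a $(\kappa,\delta)$-regular $n\times n$ polynomial with coefficients of norm at most $2$. Let $\mathcal Q$ be a set of $O(1)$ matrices of order $n$ and norm $O(1)$. Let $0<\rho\le\delta/2$ and $\ell=\log_2(2n/(\delta\rho))$. In $n^\theta\ell^c$ bit operations, and with probability at least $1-\rho$, one can determine at most $n^\theta\ell^c$ isometries $V$ of width at most $\ell^c$ such that:
\begin{itemize}
\item[(i)] If $z\in\B$, $M(z)x=0$ and $\|x\|=1$, then $\dist(x,V)\le\rho$ for one of them.
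\item[(ii)] For each $V$, the algorithm returns $V^HQV$ and $V^TQV$, $Q\in\mathcal Q$, to accuracy $\rho$. It also returns a rational matrix polynomial $M_V$ with at most $\ell^c$ rows such that
\[
\big|\,\|M_V(z)u\|-\|M(z)Vu\|\,\big|\le\rho\|u\|\qquad(z\in\B).
\]
\end{itemize}
The matrices $V$ themselves are not written out.
\end{theorem}
\begin{proof}
Fix an integer $a>(d+1+d\theta)/(\theta-d)$. Put $L=\lceil c_0\ell^2\rceil$ and $s=L^a$, where $c_0$ is a large constant. We build a tree of isometries with root $V=I$.

At each node we store $V^HQV$, $V^TQV$ and the block Gram matrix $\Gamma=[V^HA_\alpha^HA_\beta V]_{\alpha,\beta}$, to $O(L)$ bits. Write $\Gamma^{1/2}=[B_\alpha]_\alpha$ in block columns. Then $\|\sum_\alpha z^\alpha B_\alpha u\|=\|M(z)Vu\|$. So (K1) yields a polynomial $M_V$ as in (ii), with error $2^{-L}$ in place of $\rho$. By the minimax principle, $M(z)V$ is $(\kappa,\delta)$-regular, and hence $M_V$ is $(\kappa,\delta/2)$-regular.

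A node of width $m\le s$ is a leaf. Otherwise we apply Theorem~\ref{thm:cut} to $M_V$, and the children are the matrices $VW$. Their stored data are obtained from those of $V$ by products of order $O(m)$. Rounding errors in these data only add up along a branch, because the $W$ are isometries.

A node has at most $B=cs^dL^{d+1}$ children. Each has width at most $\tau m$, where $\tau=cL^d/s$. The choice of $a$ gives $\tau\le1/2$ and $B\tau^\theta\le1$ when $c_0$ is large. So the depth is at most $\log_2n$, and the work at depth $t$ is at most
\[
B^t(\tau^tn)^\theta L^{O(1)}\le n^\theta L^{O(1)}.
\]
Internal nodes at depth $t$ exist only if $\tau^tn\ge1$, and then there are at most $B^t\le n^\theta$ of them. This bounds the cost and the number of leaves. It also bounds the probability that some call to (K1) fails by $n^\theta L^{O(1)}2^{-L}\le\rho$.

For (i), suppose that $\dist(x,V)=e$ at an internal node. Then $u=V^Hx$ satisfies $\|M_V(z)u\|\le ce+2^{-L}$. By \eqref{eq:cut}, some child satisfies
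\[
\dist(x,VW)\le e+\dist(u,W)\le cD_k\delta^{-1}(e+2^{-L}).
\]
Starting from $e=0$, we reach a leaf with $e\le2^{-L}(cD_k/\delta)^{\log_2n}$. Since $D_k=L^{O(1)}$, this is at most $\rho$ when $c_0$ is large.
\end{proof}

\section{Computing all $d$D-eigenvalues}\label{sec:all}

\subsection{Properties of random perturbations}
Let $\|A_\alpha\|\le1$ and $0<\epsilon<1/2$, and put $\gamma=\epsilon/(8n)$. The \emph{real coordinates} of a matrix are the real and imaginary parts of its entries. For a Hermitian matrix we take only the diagonal and the part above it. Add to each real coordinate of each free coefficient an independent random number, uniform in $[-\gamma,\gamma]$. The result $\widetilde M$ is an $(\epsilon/4)$-perturbation of $M$. The algorithm draws only the leading bits that it needs.

The first lemma is an estimate in the style of Minami \cite{Min}.

\begin{lemma}\label{lem:reg}
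There is a constant $c_1$ such that, for $\delta=(\epsilon/n)^{c_1}$, the polynomial $\widetilde M$ is $(2d,\delta)$-regular with probability at least $1-\epsilon/3$.
\end{lemma}
\begin{proof}
Put $j=2d+1$. If $\widetilde M$ is not regular, then at some point $z$ of a fixed grid of $O(\delta^{-2d})$ points, $\widetilde M(z)$ has $j$ singular values at most $t=c\delta$. Fix such a grid point.

In the Hermitian case, let $H=\widetilde M(z)$ and let $X$ hold the $j$ corresponding eigenvectors. Otherwise let
\[
H=\begin{bmatrix}0&\widetilde M(z)\\ \widetilde M(z)^H&0\end{bmatrix},
\]
and let $X$ be block diagonal, with the $j$ left and the $j$ right singular vectors as blocks. In both cases
\[
\operatorname{Im}(H-\mathrm{i}tI)^{-1}=t(H^2+t^2I)^{-1}\succeq XX^H/(2t).
\]
By the Cauchy--Binet formula, an $n\times j$ isometry has a $j\times j$ submatrix with determinant at least $n^{-j/2}$ in modulus. Its smallest singular value is then at least $n^{-j/2}$. Let $J$ collect such rows from each block of $X$, and let $R_J$ be the principal submatrix of $(H-\mathrm{i}tI)^{-1}$ on $J$. Then $\operatorname{Im}R_J\succeq n^{-j}I/(2t)$, so $\|R_J^{-1}\|\le2tn^j$.

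For a fixed $J$, the Schur complement formula shows that $R_J^{-1}-H_{JJ}$ does not depend on the entries of $H_{JJ}$. Given all other entries, the last bound therefore confines at least $j$ independent coordinates to intervals of length $4tn^j$. A union bound over $z$ and $J$ gives failure probability at most
\[
c\,\delta^{-2d}n^{2j}(2tn^j/\gamma)^j\le\delta\,(n/\epsilon)^c .\qedhere
\]
\end{proof}

The second lemma turns small backward errors for $\widetilde M$ into small forward errors.

\begin{lemma}\label{lem:diam}
There is a constant $c_2$ such that, for $\rho_0=(\epsilon/n)^{c_2}$, with probability at least $1-\epsilon/3$ every connected subset of $\Lambda_{\rho_0}(\widetilde M)$ has diameter at most $\epsilon/2$.
\end{lemma}
\begin{proof}
Let $a\in\R^N$, $N\le2dn^2$, denote the real coordinates of the free coefficients, and let $\widetilde a$ be those of $\widetilde M$. Fix one real coordinate $\xi$ of $z$. Let $\mathcal I\subset\R^{N+1}$ be the set of pairs $(a,\xi(z))$ such that $z\in\F^d$ is a $d$D-eigenvalue for $a$.

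We first show that $\mathcal I$ has measure zero. Fix $z$ and the lines spanned by $x$ and $y$. Then \eqref{eq:evpb} imposes one linear condition on each of the coefficients of $z_1,\dots,z_{d-1}$, and \eqref{eq:evpa} imposes $2n-1$ independent conditions on the constant coefficient. The choice of $z$ and the lines has the same dimension, $d+2n-2$. These counts are over $\C$ in general, and over $\R$, with $y=x$, in the Hermitian case. So $\mathcal I$ is a smooth image of a manifold of real dimension $N$.

Next, let $\mathcal I_1$ be the part of $\mathcal I$ that comes from solutions with $\operatorname{rank}M(z)=n-1$. It is dense in $\mathcal I$. Indeed, we can add to the constant coefficient a small multiple of a matrix $P$ of rank $n-1$ with $Px=0$ and $y^HP=0$, taking $P=I-xx^H$ in the Hermitian case. At rank $n-1$, $\adj M$ is a nonzero multiple of $xy^H$. Hence these solutions are described by
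\[
\det M=0,\qquad\partial_j\det M=0\ \ (j<d),\qquad\|\adj M\|_F^2\ne0 .
\]
These are $O(1)$ conditions of degree $O(n)$. Eliminate the other $p-1$ real coordinates of $z$ by (K2). Since $\mathcal I_1$ has empty interior, it lies in the zero set $Z$ of the product of the nonzero resulting polynomials. This product has degree $\Delta=n^{O(1)}$, and by density $\mathcal I\subset Z$.

If $t\in\xi(\Lambda_{\rho_0}(\widetilde M))$, then $(\widetilde a,t)$ is within $\rho_0\sqrt{dn}$ of $Z$. Take $t$ uniform in $[-1,1]$ and independent of $\widetilde a$. Adding to $(\widetilde a,t)$ an independent vector, uniform in a ball of radius $\sigma$, changes its distribution by at most $(N+1)\sigma/\gamma$ in total variation. So (K3) bounds the expected length of $\xi(\Lambda_{\rho_0}(\widetilde M))$ by
\[
c\big(N\sigma/\gamma+N\Delta\rho_0\sqrt n/\sigma\big).
\]
Choose first $\sigma$ and then $\rho_0$ as powers of $\epsilon/n$, so that this is at most $\epsilon^2/(24d^2)$. By Markov's inequality, with probability at least $1-\epsilon/3$ all $p$ coordinate projections have length at most $\epsilon/(4d)$. The projections of a connected set are intervals, and the claim follows.
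\end{proof}

\subsection{Main result}
\begin{theorem}\label{thm:main}
Fix $d\ge2$, $r\ge1$ and $\theta>\max\{d,\omega\}$. Let $M$ be an $n\times n$ matrix polynomial of degree at most $r$ in $d$ variables, with $\|A_\alpha\|\le1$. Let $R$ be a positive integer and $0<\epsilon<1/2$. There is a randomized algorithm that uses $O\big(n^\theta\log^c(nR/\epsilon)\big)$ bit operations and returns a list of points of $\C^d$ such that, with probability at least $1-\epsilon$:
\begin{itemize}
\item[(i)] There is an $\epsilon$-perturbation $\widetilde M$ of $M$ for which every $d$D-eigenvalue in $\B_R$ is within $\epsilon$ of a listed point.
\item[(ii)] Every listed point is a $d$D-eigenvalue of some $\epsilon$-perturbation of $M$.
\end{itemize}
The same holds for the Hermitian $d$DEVP, with real points and Hermitian perturbations.
\end{theorem}
\begin{proof}
Replacing $M(z)$ by $R^{-r}M(Rz)$ and $\epsilon$ by $\epsilon/R^r$, we may assume $R=1$. Take $\widetilde M$, $\delta$ and $\rho_0\le\epsilon/2$ as above, and suppose that the conclusions of Lemmas~\ref{lem:reg} and~\ref{lem:diam} hold. The algorithm is stopped if it exceeds the stated time.

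We first write \eqref{eq:evp} in terms of one unit vector $\widehat x$. In the Hermitian case, put $\widehat M=\widetilde M$ and $\widehat x=x$, with the constraints \eqref{eq:evpb}. Otherwise put $\widehat M=\widetilde M\oplus\widetilde M^T$ and $\widehat x=(\widehat x_1,\widehat x_2)=(x,\overline y)/\sqrt2$, with the constraints
\[
\|\widehat x_1\|^2-\|\widehat x_2\|^2=0,\qquad \widehat x_2^T\widetilde M_j(z)\widehat x_1=0\quad(j<d).
\]
In both cases the problem is $\widehat M(z)\widehat x=0$, together with constraints that are combinations of forms $z^\alpha\widehat x^HQ\widehat x$ and $z^\alpha\widehat x^TQ\widehat x$ for $O(1)$ bounded matrices $Q$. Moreover, $\widehat M$ is $(\kappa,\delta)$-regular with $\kappa=4d$.

Let $\rho_1$ be a small constant times $\rho_0$, and let $\rho$ be a small constant times $\rho_1\delta(2n)^{-\kappa}$. Apply Theorem~\ref{thm:cover} to $\widehat M$ and these matrices $Q$, with accuracy $\rho$.

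Consider one of the isometries $V$, of width $m$, and an index set $J\subset\{1,\dots,m\}$ of size $\min\{\kappa,m\}$. Where the columns of $M_V(z)$ outside $J$ are independent, let $u_J(z,\xi)$ be the vector that equals $\xi\in\C^J$ on $J$ and minimizes $\|M_V(z)u\|$. It is a rational function of degree $O(m)$ in the real coordinates of $z$ and $\xi$. Let $\mathcal S_{V,J}$ be the set of $z\in\B$ for which some $u=u_J(z,\xi)$ satisfies
\[
\big|\|u\|-1\big|\le\rho_1,\qquad\|M_V(z)u\|\le\rho_1,
\]
and makes the computed constraints for $Vu$ at most $\rho_1$ in modulus. This is a formula of polylogarithmic length in a fixed number of variables. By (K2), we find a point in each connected component of each $\mathcal S_{V,J}$. We round it within $\B$ to accuracy $\rho_1$ and list it. The total cost is as stated.

For $z\in\mathcal S_{V,J}$, normalizing $Vu$, or its two halves, gives vectors that satisfy \eqref{eq:evp} for $\widetilde M$ with residuals $O(\rho_1)$. The same holds at the rounded points. By Lemma~\ref{lem:res}, the sets $\mathcal S_{V,J}$ and the listed points lie in $\Lambda_{\rho_0}(\widetilde M)\subset\Lambda_\epsilon(M)$. This proves (ii).

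For (i), let $z\in\B$ be a $d$D-eigenvalue of $\widetilde M$, with vector $\widehat x$. Choose $V$ with $\dist(\widehat x,V)\le\rho$, and put $u=V^H\widehat x$. Then $\|M_V(z)u\|\le c\rho$. If $m\le\kappa$, this shows that $z\in\mathcal S_{V,J}$.

Otherwise let $Y$ hold the right singular vectors of $M_V(z)$ for its $\kappa$ smallest singular values. By the Cauchy--Binet formula, some $J$ has $\sigma_{\min}(Y_J)\ge m^{-\kappa/2}$. The remaining rows of $Y$ then have squared norm at most $1-m^{-\kappa}$. So every $u'$ that vanishes on $J$ satisfies
\[
\|M_V(z)u'\|\ge\tfrac12\delta\,\|(I-YY^H)u'\|\ge\tfrac12\delta m^{-\kappa/2}\|u'\| .
\]
In particular $u_J(z,\cdot)$ is defined. Take $\xi=u|_J$ and $u'=u-u_J(z,\xi)$. The least squares property gives $\|M_V(z)u'\|\le\|M_V(z)u\|$, so $\|u'\|\le c\rho m^{\kappa/2}/\delta$. By the choice of $\rho$, we again have $z\in\mathcal S_{V,J}$.

By Lemma~\ref{lem:diam}, the component of $\mathcal S_{V,J}$ that contains $z$ has diameter at most $\epsilon/2$. Its listed point is therefore within $\epsilon$ of $z$. The three failure probabilities add up to at most $\epsilon$.
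\end{proof}

\begin{corollary}\label{cor:forward}
Under the assumptions of Theorem~\ref{thm:main}, let $\chi\ge2$. In $O\big(n^\theta\log^c(nR\chi/\epsilon)\big)$ bit operations one can compute a list that, with probability at least $1-\epsilon$, satisfies Theorem~\ref{thm:main}(ii) and contains a point within $\epsilon$ of every nonsingular $d$D-eigenvalue of $M$ itself that lies in $\B_R$ and has condition number at most $\chi$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with radius $2R$ and accuracy $\epsilon(\chi R)^{-c}$, and use Lemma~\ref{lem:persist}.
\end{proof}

For the 2DEVP with $C$ invertible, the restriction to a box can be dropped. Every 2D-eigenvalue satisfies $|\lambda|\le\|A\|$ and $|\mu|\le\|A\|\|C^{-1}\|$ \cite[Thm.~6.5]{I}. If $R\ge4\|C^{-1}\|$ and $\epsilon\|C^{-1}\|\le1/2$, then $\B_R$ contains all 2D-eigenvalues of every $\epsilon$-perturbation.

\section{Conclusions}\label{sec:concl}
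For fixed $d$, fixed degree and every $\theta>\max\{d,\omega\}$, all solutions in a box of the $d$DEVP, Hermitian or not, can be computed with small backward error in $n^\theta$ bit operations, up to logarithmic factors. The result is a complexity bound. The power of the logarithm is large and grows as $\theta$ approaches $d$, and we make no claim of practical efficiency. The list may contain repetitions, and singular solutions of the given problem need not survive the perturbation. It remains open whether the cells can be chosen simply enough to give a practical source of starting points for the 2DRQI.

\appendix
\section{Proof of Lemma~\ref{lem:test}}\label{app}
Let $u_1,\dots,u_p$ be the real coordinates. Call a set a \emph{block} if it has the form
\[
\phi_i^-(u_1,\dots,u_{i-1})<u_i<\phi_i^+(u_1,\dots,u_{i-1})\qquad(1\le i\le p),
\]
where the $\phi_i^\pm$ are semialgebraic and $h_i\le\phi_i^+-\phi_i^-<2h_i$ for powers of two $h_i$.

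We claim that, up to a set of volume $2^{-b-1}$, any semialgebraic subset of $[-1,1]^p$ is a disjoint union of polynomially many blocks, computable in polynomial time. Here ``polynomial'' refers to the variables named in the lemma. We use induction on $p$. By (K2), up to a null set, the set is a union of bands $\phi_p^-<u_p<\phi_p^+$ over cells in $\R^{p-1}$. Split each base according to the dyadic size of $\phi_p^+-\phi_p^-$, and discard the part where this size is below $2^{-b'}$. By (K2), the remaining pieces have descriptions of polynomial size. Apply the induction hypothesis to them with $b''$ in place of $b$. It suffices that $b'$ and $b''$ exceed $b$ by a constant plus the logarithm of the number of bands and of pieces, respectively. This proves the claim.

Decompose $\Omega$ in this way. Each block is the image of $(0,1)^p$ under the triangular map
\[
u_i=\phi_i^-+t_i(\phi_i^+-\phi_i^-).
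\]
By Fubini's theorem, this map multiplies volumes by a factor between $h=\prod_ih_i$ and $2^ph$. Summing over the blocks gives $\sum h\ge2^{-p-1}\vol\Omega$. Divide $(0,1)^p$ into $J^p$ equal cubes. Let $\nu$ be supported on the images of their midpoints, with weights proportional to the number $h$ of the block.

By (K2), the preimage $Z'$ of $Z$ under one of these maps meets each line parallel to an axis in at most $B'$ intervals. Here $B'$ is polynomial and does not depend on the coefficients of $Z$. Replace integration by the midpoint rule, one variable at a time. This shows that the fraction of midpoints in $Z'$ differs from $\vol Z'$ by at most $2pB'/J$. With $J=2pB'B$ we obtain
\[
\vol(Z\cap\Omega)\ge\sum h\,\vol Z'\ge\big(\nu(Z)-1/B\big)\sum h .
\]
This proves the inequality, which is trivial if $\nu(Z)<1/B$. The atoms are real algebraic points, which (K2) computes in polynomial time. Their number does not depend on the sizes of the coefficients that describe $\Omega$. \hfill$\Box$

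\end{document}
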